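# Realized Complexity Bounds for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study uniform confidence bounds for importance-weighted policy evaluation on adaptively collected contextual bandit data. Girard et al. (2025) showed that the variance in such a bound can be read off the realized sample, but their entropy term is fixed in advance. We ask whether the complexity can be realized as well, and find that the answer depends on how it is measured. Brackets drawn around the observed loss vectors *after seeing the data* give a valid bound, up to a polylogarithmic factor, for every policy class and logging algorithm and without overlap. Realized covering entropy and empirical Rademacher complexity, the standard choices for iid data, do not. When propensities are at least $\eta$, they must be inflated by $\eta^{-1/3}$, a factor that is necessary and, up to logarithms, sufficient. As an application, we obtain fast best-in-class regret in terms of the entropy of the observed trajectory. The analysis rests on a combinatorial lemma that converts brackets drawn in hindsight into brackets fixed in advance.

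## 1 Introduction

Systems that personalize treatments or recommendations learn from data generated by their own earlier decisions. Pessimistic policy learning uses such data by minimizing an estimated risk plus a confidence width that holds uniformly over a policy class. The width has two ingredients: the variance of the estimate and the complexity of the class.

For iid data, both can be computed from the sample. For bandit data, Girard et al. (2025) make the first observable, through a maximal inequality localized by the realized quadratic variation. Their algorithm, Online Pessimistic Policy Learning (O2PL), still requires a known bound on the sup-norm entropy of the log-policies over the whole context space. That entropy is infinite even for $\varepsilon$-greedy linear classifiers, and it cannot improve when the observed data are simple.

In this paper, we ask: *can the complexity, like the variance, be computed from the realized losses alone?* For general martingales it cannot (Section 4.3). For stochastic contextual bandits we give two answers. Bracketing entropy can be computed in hindsight at a polylogarithmic cost. Covering entropy and Rademacher complexity have a polynomial cost, whose exact order up to logarithms is the cube root of the inverse overlap.

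**Organization.** Sections 2 and 3 discuss earlier work and fix notation. Section 4 states the results. Section 5 gives the master theorem behind both upper bounds, and Section 6 derives the cube-root bound from it. The remaining proofs are in the appendix.

## 2 Related literature

Sample-based complexity penalties for iid data go back to Koltchinskii (2001) and Bartlett and Mendelson (2002). For adaptive logs, the bounds we know use a complexity specified independently of the realized losses. Examples are sequential bracketing entropy (van Handel, 2011; Bibaut et al., 2021; Girard et al., 2025), worst-case Hamming entropy (Zhan et al., 2021), and Natarajan dimension (Jin et al., 2022).

General martingales are governed by complexities defined on worst-case trees (Rakhlin et al., 2015). The closest precedent for our question is Foster et al. (2017). They bound online regret by the realized Rademacher complexity times a UMD (unconditional martingale difference) constant, which depends on the class and can be infinite. Our factors do not depend on the class. Chandak et al. (2026) describe a related obstacle to fixed-design Gaussian-width arguments in adaptive linear models.

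Our combinatorial lemma is modeled on the clique versus independent set protocol of Yannakakis (1991) and its few-witness extensions (Grolmusz and Tardos, 2003). It borrows the idea of containers (Balogh et al., 2015; Saxton and Thomason, 2015), and is related to the disambiguation of partial concept classes (Alon et al., 2021). Our reduction to a finite domain resembles the coupling of Haghtalab et al. (2021). The supermartingale used in chaining is that of Girard et al., built on a scalar inequality from Cesa-Bianchi et al. (2007).

## 3 Problem Setup

At round $s$, the learner sees a context $X_s$, draws one of $K$ actions $A_s\sim\pi_s(\cdot\mid X_s)$, and incurs a loss $Y_s\in[-1,0]$. Contexts are iid, and $Y_s$ is drawn from a fixed kernel given $(X_s,A_s)$. Let $Z_s=(X_s,A_s,Y_s)$ and $\mathcal F_s=\sigma(Z_1,\dots,Z_s)$. The logging policy $\pi_s$ is any $\mathcal F_{s-1}$-measurable policy, and $q_s=\pi_s(A_s\mid X_s)$. We write $R(\pi)$ for the expected loss of $\pi$. The class $\Pi$ is taken countable to avoid measurability questions.

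Following Girard et al., for a clipping level $\alpha\ge1$ define
$$\ell_s(\pi)=\Big(\min\Big\{\frac{\pi(A_s\mid X_s)}{q_s},\alpha\Big\}-1\Big)Y_s .$$
Let $\widehat R_{t,\alpha}(\pi)$ and $R_{t,\alpha}(\pi)$ be the averages over $s\le t$ of $\ell_s(\pi)$ and of $\mathbb E[\ell_s(\pi)\mid\mathcal F_{s-1}]$. Our object is the deviation
$$M_t(\pi)=\widehat R_{t,\alpha}(\pi)-R_{t,\alpha}(\pi).$$
The realized norm is $\widehat\rho_t(v)=\|v\|_2/\sqrt t$. The variance proxy $\widehat\sigma_t(\pi)$ is the realized norm of $\ell_{1:t}(\pi)$ with the factors $Y_s$ removed, so $\widehat\sigma_t(\pi)\ge\widehat\rho_t(\ell_{1:t}(\pi))$.

**Realized complexities.** Consider the observed set $\widehat{\mathcal L}_t=\{\ell_{1:t}(\pi):\pi\in\Pi\}\subset\mathbb R^t$. For $V\subset\mathbb R^t$, let $\mathsf w(V)=\mathbb E\sup_{v\in V}\langle\mathbf g,v\rangle$, where the expectation is over a standard Gaussian vector $\mathbf g$.

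- The *hindsight bracketing entropy* $\widehat H_t(\epsilon)$ is one plus the logarithm of the least number of boxes $[l,u]\subset\mathbb R^t$ with $\widehat\rho_t(u-l)\le\epsilon$ that cover $\widehat{\mathcal L}_t$. The boxes may depend on the whole sample.
- The *realized covering integral* is $\widehat J_t=\int_0^\infty\sqrt{\log N(\epsilon,\widehat{\mathcal L}_t,\widehat\rho_t)}\,d\epsilon$.
- The *realized Gaussian complexity* is $\widehat G_t=\mathsf w(\widehat{\mathcal L}_t)/t$, the mean of a multiplier bootstrap supremum.

Up to constants, the empirical Rademacher complexity lies between $\widehat G_t/\sqrt{\log(et)}$ and $\widehat G_t$, so our statements about $\widehat G_t$ apply to it too. We use three standard facts (Vershynin, 2018, Chapters 7–8). Dudley's inequality gives $\widehat G_t\lesssim\widehat J_t/\sqrt t$. Sudakov's inequality gives $\log N(\epsilon,V,\|\cdot\|_2)\lesssim\mathsf w(V)^2/\epsilon^2$. By the Sudakov–Fernique inequality, a $c$-Lipschitz map multiplies $\mathsf w$ by at most $c$.

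Throughout, $L=\log(etK/\delta)$. We write $a\lesssim b$ for $a\le Cb$ and $a\lessapprox b$ for $a\le CL^Cb$, with $C$ universal.

## 4 Pessimism with Realized Complexity

### 4.1 Main confidence bounds

**Theorem 4.1 (Hindsight bracketing).** *There is a universal $C_0$ such that, for every class, logging algorithm, $t\ge1$ and $\alpha\ge1$, with probability at least $1-\delta$,*
$$|M_t(\pi)|\le\widehat\Phi_t(\sigma):=C_0L^4\left(\frac1{\sqrt t}\int_0^\sigma\sqrt{\widehat H_t(\epsilon)}\,d\epsilon+\frac\alpha t\widehat H_t(\sigma)\right)$$
*for all $\pi\in\Pi$ and all positive $\sigma\ge\widehat\rho_t(\ell_{1:t}(\pi))$.*

The bound has the same form as the maximal inequality of Girard et al., but every term is a function of the observed loss vectors. The next two results determine the cost of using balls in place of brackets.

**Theorem 4.2 (Cube-root upper bound).** *Suppose $\pi_s(a\mid x)\ge\eta$ for all $s,x,a$, and let $\alpha\ge1/\eta$. For every class and logging algorithm, with probability at least $1-\delta$,*
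$$\sup_{\pi,\pi'\in\Pi}|M_t(\pi)-M_t(\pi')|\lessapprox\eta^{-1/3}\Big(\widehat G_t+\frac1{\eta t}\Big).$$

Clipping is inactive here, so the left side is the largest error in an estimated risk difference.

**Theorem 4.3 (Cube-root lower bound).** *Let $B$ be a sufficiently large integer and $\eta=B^{-3}$. There are a two-action environment and a finite class $\Pi$, all of whose propensities are at least $\eta$, with the following property. For every multiple $t\ge\eta^{-4}$ of $B$ and every $\alpha\ge1/\eta$, there is a logging algorithm that plays only members of $\Pi$ such that, with probability at least $0.99$, some $\widehat\pi,\pi_\circ\in\Pi$ satisfy*
$$\min\{-M_t(\widehat\pi),\,M_t(\pi_\circ)-M_t(\widehat\pi)\}\gtrsim\frac1{\sqrt{\eta t}}\gtrsim\eta^{-1/3}\Big(\widehat G_t+\frac{\widehat J_t+\sup_\pi\widehat\sigma_t(\pi)}{\sqrt t}+\frac1{\eta t}\Big).$$

The error is in the direction that harms pessimism, since $\widehat\pi$ looks better than it is. At $t=\eta^{-4}$ the ratio is $t^{1/12}$, so no logarithmic correction repairs it.

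### 4.2 Main regret bound

We run O2PL with the penalty of Theorem 4.1. Start from any $\pi_1\in\Pi$. After round $t$, set $\alpha_t=1+\log^2(et)$ and $\delta_t=\delta/(2t(t+1))$. With these parameters, choose $\pi_{t+1}\in\Pi$ to minimize, within $1/t$,
$$\widehat R_{t,\alpha_t}(\pi)+\inf_{\sigma>0,\ \sigma\ge\widehat\sigma_t(\pi)}\widehat\Phi_t(\sigma).$$
The algorithm receives no entropy bound. We analyze it under the Hölderian error bound of Zenati et al. (2023) with exponent one.

**Condition 4.4 (Error bound).** There are $\pi^\star\in\arg\min_\Pi R$ and $\kappa<\infty$ such that, for every $\pi\in\Pi$,
$$\mathbb E_X\,\chi^2\big(\pi^\star(\cdot\mid X)\,\|\,\pi(\cdot\mid X)\big)\le\kappa\big(R(\pi)-R(\pi^\star)\big).$$

**Theorem 4.5.** *Under Condition 4.4, with probability at least $1-\delta$, the following holds for all $T\ge1$, $D\ge1$ and $p\in[0,2]$. If $\widehat H_t(\epsilon)\le D\epsilon^{-p}$ for all $t\le T$ and $\epsilon\in[1/T,1]$, then*
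$$\sum_{t=1}^T\big(R(\pi_t)-R(\pi^\star)\big)\lessapprox e^{4\kappa}D^{\frac2{2+p}}T^{\frac p{2+p}},$$
*where $L$ is evaluated at $T$.*

### 4.3 Discussion of hindsight entropy

The clipped loss is $\alpha$-Lipschitz in $\log\pi$. Hence
$$\widehat H_t(\epsilon)\le1+\log N\big(\epsilon/2\alpha,\log\Pi,\|\cdot\|_\infty\big),$$
even when the supremum runs only over the $t$ observed context–action pairs. For finitely many actions and up to logarithms, Theorem 4.5 therefore recovers the exponent-one rates of Girard et al. without knowing $p$.

It also covers classes that their entropy condition excludes. For $\varepsilon$-greedy policies over classifiers of Natarajan dimension $d$, the counting lemma of Natarajan (1989) gives $\widehat H_t\le1+d\log(tK^2)$. More generally, a class of infinite dimension is covered whenever it is simple on the observed sample.

**Why the bandit structure matters.** The classical bisection example shows that Theorem 4.1 fails for general martingales. Let $x_s$ be the midpoints of a bisection of $[0,1]$ driven by fair signs $\varepsilon_s$, and put $\xi_s(\theta)=\varepsilon_s\operatorname{sign}(\theta-x_s)$. These are martingale differences with at most $t+1$ realized vectors. Yet some $\theta$ has $\xi_s(\theta)=1$ for every $s$.

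## 5 A master theorem for realized complexity

Both upper bounds follow from one statement, which we give for unnormalized sums.

**Condition 5.1 (Bandit process).** The set $\Theta$ is countable and $\xi_s(\theta)=\chi_s(X_s,A_s)\,\psi_\theta(Z_s,q_s)$. The *mask* $\chi_s$ is an $\mathcal F_{s-1}$-measurable $\{0,1\}$-valued function. The functions $\psi_\theta$ are deterministic and satisfy
$$|\psi_\theta|\le1,\qquad|\psi_\theta(z,q)-\psi_\theta(z,q')|\le|\log(q/q')|.$$

Let $\Sigma(\theta)=\sum_{s\le t}(\xi_s(\theta)-\mathbb E[\xi_s(\theta)\mid\mathcal F_{s-1}])$ and $\Xi=\{\xi_{1:t}(\theta):\theta\in\Theta\}$. Let $H(\epsilon)$ be one plus the logarithm of the bracketing number of $\Xi$ in the Euclidean norm, and let $W_\Xi=1+\mathsf w(\Xi)$.

**Theorem 5.2 (Master theorem).** *Under Condition 5.1, with probability at least $1-\delta$, every $\theta$ satisfies:*

*(a) $|\Sigma(\theta)|\lesssim L^4\big(\int_0^\sigma\sqrt{H(\epsilon)}\,d\epsilon+H(\sigma)\big)$ for all positive $\sigma\ge\|\xi_{1:t}(\theta)\|_2$;*

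*(b) $|\Sigma(\theta)|\lessapprox\sqrt{\|\xi_{1:t}(\theta)\|_1W_\Xi}+W_\Xi$.*

Theorem 4.1 is part (a) applied to $\xi_s(\pi)=\ell_s(\pi)/\alpha$. The proof, in Appendix A, first moves the process to a domain of polynomial size. It then applies the following deterministic lemma.

Let $\mathcal D$ be a set of $N$ points and $\mathcal V\subset[-1,1]^{\mathcal D}$. Call $S\subset\mathcal D$ *$(\gamma,d,r)$-simple* if $\mathcal V|_S$ is covered by at most $e^d$ brackets, each wider than $\gamma$ at no more than $r$ points of $S$.

**Lemma 5.3 (Brackets fixed in advance).** *Let $\gamma\in(0,1]$, let $d\ge1$ be an integer, and put $n=\lceil16\log(N/\gamma)\rceil$. There is a family $\mathcal B(\gamma,d)$ of at most $(2N)^{64dn}$ brackets in $[-1,1]^{\mathcal D}$ with the following property. For every $r\ge0$, every $(\gamma,d,r)$-simple $S$ and every $f\in\mathcal V$, some member contains $f$ on all of $\mathcal D$ and is wider than $2\gamma$ at no more than $16rn$ points of $S$.*

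The family does not depend on $S$. Its brackets remain valid at unobserved points, which is what lets us control conditional expectations.

*Proof.* Put $m=64d$.

**Containers.** Let $P$ be a distribution on a finite alphabet. Let $F$ be a function on words of length $m$ that changes by at most one when one letter changes. Extend $F$ to shorter words by averaging the missing letters under $P$. For a word $\mathbf u$ of length less than $m$, define its *container*
$$C(\mathbf u)=\{\omega:F(\mathbf u\omega)\ge F(\mathbf u)+1/8\}.$$
The increment $F(\mathbf u\omega)-F(\mathbf u)$ has mean zero and range at most one. If $C(\mathbf u)$ is nonempty, the increment is therefore at least $-7/8$ everywhere. It follows that
$$P(C(\mathbf u))\le7/8.\tag{1}$$
By telescoping, if each letter of a word $\mathbf u$ of length $m$ lies outside the container of the preceding letters, then
$$F(\mathbf u)<F(\emptyset)+m/8.\tag{2}$$

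**The procedure.** Given $(S,f)$, we maintain a bracket $[l,u]\ni f$, initially $[-1,1]$, and a set of frozen points, initially empty. Write $\Delta=u-l$. A point $x$ is *active* if it is not frozen and $\Delta(x)>2\gamma$. Let $P$ be proportional to $\Delta$ on the active points.

For active $x$, a function $f'$ *passes the test* $(x,+)$ if $f'(x)\ge u(x)-\Delta(x)/4$, and passes $(x,-)$ if $f'(x)\le l(x)+\Delta(x)/4$. For a word of $m$ tests, let $F$ be the largest number of them passed by a single $f'\in\mathcal V$. Random tests have $x\sim P$ and an independent fair sign.

*Case 1: $F(\emptyset)\le3m/4$.* Some container includes every test passed by $f$. Otherwise we could build a word from tests passed by $f$, each outside the current container, and (2) would give $m<7m/8$.

Record a word that defines such a container. Since $f$ fails every test outside it, we move the corresponding endpoint inward by $\Delta(x)/4$ for each of those tests. By (1), the total active width falls by at least a fraction $1/16$.

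*Case 2: $F(\emptyset)>3m/4$.* Take the active points as the alphabet, and use the containers of $-\bar F$, where $\bar F$ is $F$ averaged over the signs. We claim that some container misses at most $16r$ active points of $S$.

Suppose not. Draw $x_1,\dots,x_m$ successively, each uniformly among the active points of $S$ outside the current container. By (2), $\bar F(x_1,\dots,x_m)>5m/8$ always.

Now attach independent fair signs, and fix one of the brackets that make $S$ simple. Call a test *compatible* if some value in that bracket passes it. Given the earlier tests, the bracket is wider than $\gamma$ at $x_i$ with probability at most $1/16$. Otherwise at most one sign is compatible, because the two thresholds are $\Delta(x_i)/2>\gamma$ apart. Each test is thus compatible with conditional probability at most $17/32$. The Azuma–Hoeffding bound for a maximum over at most $e^d$ brackets gives
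$$\mathbb E\bar F\le\tfrac{17}{32}m+\sqrt{md/2}<\tfrac58m,$$
a contradiction.

Record a word that defines the claimed container, and freeze all active points outside it. At most $16r$ points of $S$ are frozen. By (1), the total active width falls by at least a fraction $1/8$.

**Counting.** The total active width starts at no more than $2N$. After $n$ steps it is at most $2Ne^{-n/16}\le2\gamma$, so no point is active. The final bracket is then wider than $2\gamma$ only at frozen points, of which $S$ contains at most $16rn$. The state, and hence the case that applies, is determined by the recorded words. There are at most $(2N)^m$ possible words at each step, so at most $(2N)^{mn}$ final brackets arise. ∎

## 6 Analysis of the cube-root bound

We now prove Theorem 4.2. The idea is to cut time into $B$ blocks. Where the current propensity has occurred often before, nets built on earlier blocks remain accurate, at a cost of about $\widehat G_t$ per block. The remaining rounds make up about a $1/B$ fraction and have weights up to $1/\eta$, at a cost of about $(B\eta)^{-1/2}\widehat G_t$. The two costs balance at $B=\eta^{-1/3}$.

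The theorem is trivial if $t<\eta^{-1/3}$, because its left side is at most $2/\eta$. So assume $t\ge\eta^{-1/3}$, which gives $\log(1/\eta)\lesssim L$. Let $B$ be the power of two in $[\eta^{-1/3},2\eta^{-1/3})$. Cut the rounds into at most $B$ blocks of length at most $b=\lceil t/B\rceil\le3t/B$.

A pair $(x,a)$ is *familiar* at round $s$ if at least $b$ rounds $s'$ before the block of $s$ satisfy $\pi_{s'}(a\mid x)\le2\pi_s(a\mid x)$. Otherwise it is *fresh*. For block boundaries $r$, including $r=t$, we use three kinds of masks:

- "$\le r$" selects the first $r$ rounds;
- "$\mathrm{fam},r$" selects the familiar pairs in the block that follows round $r$;
- "$\mathrm{fresh}$" selects the fresh pairs in all rounds.

### 6.1 Realized and predictable Huber norms

Let $f_\pi(z)=\pi(a\mid x)y$, and let $h$ range over the differences $f_\pi-f_{\pi'}$, so that $|h|\le1$. For a mask $\chi$, let $\Sigma^\chi(h)$ be the sum of the conditionally centered variables $\chi_sh(Z_s)/q_s$. Then $t(M_t(\pi)-M_t(\pi'))$ is the sum of $\Sigma^\chi(h)$ over the familiar masks and the fresh mask.

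Let $W\le4t/\eta$ be the least power of two that is at least $t\widehat G_t+1/\eta$. It suffices to bound each familiar term by $W$ and the fresh term by $BW$, up to $\lessapprox$.

Let $\phi(x)=x^2$ for $|x|\le1$ and $\phi(x)=2|x|-1$ otherwise. This function is convex and $2$-Lipschitz, with $\phi(x)\le\min(x^2,2|x|)$ and $\phi(2x)\le4\phi(x)$. Let $\nu$ be the measure on $z=(x,a,y)$ formed from the context law, counting measure on actions, and the loss kernel. Define
$$\widehat\Psi^\chi_\tau(h)=\sum_s\chi_s\,\phi\Big(\frac{h(Z_s)}{\tau q_s}\Big),\qquad\Psi^\chi_\tau(h)=\sum_s\int\chi_s\,\pi_s\,\phi\Big(\frac h{\tau\pi_s}\Big)d\nu .$$
The terms of $\Psi$ are the conditional expectations of those of $\widehat\Psi$.

The functions $\psi_h(z,q)=\frac{\eta\tau}2\phi\big(h(z)/(\tau\max(q,\eta))\big)$ satisfy Condition 5.1. By Sudakov–Fernique, $W_\Xi\le1+2\eta t\widehat G_t\le2\eta W$. Theorem 5.2(b) and the AM–GM inequality give $|\widehat\Psi-\Psi|\le\widehat\Psi/2+CL^CW/\tau$. By a union bound, with probability at least $1-\delta/2$,
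$$\Psi^\chi_\tau(h)\lessapprox\widehat\Psi^\chi_\tau(h)+W/\tau,\qquad\widehat\Psi^\chi_\tau(h)\lessapprox\Psi^\chi_\tau(h)+W/\tau\tag{3}$$
for all $h$, all our masks, and all powers of two $\tau\in[1/(2t),4tB/\eta]$. We work on this event.

### 6.2 Chaining along nets known in advance

Let $\bar k=\lceil\log_2t\rceil$. Call $T_0,\dots,T_{\bar k}\subset\Pi$ *admissible* if $|T_0|=1$ and $|T_k|\le e^{2^k}$.

**Lemma 6.1.** *Let $\chi$ be one of our masks that vanishes on the first $r$ rounds, and let $(T_k)$ be admissible and $\mathcal F_r$-measurable. Let $\log(1/\delta')\lesssim L$. Outside a further event of probability $\delta'$, the following holds. If $V\in\{W,BW\}$ and*
$$\sup_{\pi\in\Pi}\min_{\pi'\in T_k}\Psi^\chi_{V2^{-k}}(f_\pi-f_{\pi'})\lessapprox2^k\quad\text{for all }k\le\bar k,\tag{4}$$
*then $\sup_h|\Sigma^\chi(h)|\lessapprox V$.*

*Proof.* Fix $\tau$ and an $\mathcal F_r$-measurable $h$. Let $x_s=\chi_sh(Z_s)/(\tau q_s)$, and let $\bar x_s$ be $x_s$ clipped to $[-1,1]$. Both $|x_s-\bar x_s|$ and $\bar x_s^2$ are at most $\phi(x_s)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, the exponential Markov inequality applied to $\pm\bar x_s$ gives, with probability at least $1-2e^{-u}$,
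$$|\Sigma^\chi(h)|\le\tau\big(\widehat\Psi^\chi_\tau(h)+2\Psi^\chi_\tau(h)+u\big).\tag{5}$$
Take a union bound over the scales $\tau$ and over all pairs in $T_k\times T_{k-1}$, with $u\lesssim2^k+L$.

Let $\tau_k=V2^{-k}$, let $\pi^k\in T_k$ attain the minimum in (4) for a given $\pi$, and put $h_k=f_{\pi^k}-f_{\pi^{k-1}}$. Convexity and $\phi(2x)\le4\phi(x)$ give $\Psi^\chi_{\tau_k}(h_k)\lessapprox2^k$. By (3), the same bound holds for $\widehat\Psi$. Then (5) gives $|\Sigma^\chi(h_k)|\lessapprox V$.

For the remainder $h=f_\pi-f_{\pi^{\bar k}}$, the inequality $|x|\le1+\phi(x)$ gives $|\Sigma^\chi(h)|\le\tau_{\bar k}(2t+\widehat\Psi+\Psi)\lessapprox V$. Sum over $k$, and note that $\pi^0$ is the same for every $\pi$. ∎

### 6.3 Familiar and fresh pairs

For each boundary $r$, choose admissible $\mathcal F_r$-measurable nets $T_k^r$ for the vectors $(f_\pi(Z_s)/q_s)_{s\le r}$, with Euclidean covering radii within $t^{-1/2}$ of the best possible. By Sudakov's inequality, these radii are $\lesssim W2^{-k/2}$. Since $\phi(x)\le x^2$, (3) gives
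$$\sup_\pi\min_{\pi'\in T^r_k}\Psi^{\le r}_{W2^{-k}}(f_\pi-f_{\pi'})\lessapprox2^k.\tag{6}$$
Fix $z=(x,a,y)$, and put $v=h(z)/\tau$ and $c(q)=q\,\phi(v/q)$. The function $c$ is nonincreasing, and $c(q)\le2c(2q)$.

**Familiar pairs.** Consider the rounds of the block after $r$ at which $(x,a)$ is familiar, if there are any. Let $q_*$ be its least propensity in these rounds. They contribute at most $b\,c(q_*)$ to the integrand of $\Psi$. At least $b$ rounds $s'\le r$ have $\pi_{s'}(a\mid x)\le2q_*$, and for each of them $c(q_*)\le2c(\pi_{s'}(a\mid x))$. Integrating,
$$\Psi^{\mathrm{fam},r}_\tau(h)\le2\Psi^{\le r}_\tau(h).$$
By (6), Lemma 6.1 applies with $V=W$ and the nets $T^r_k$.

**Fresh pairs.** Fix a range $(2^{-i-1},2^{-i}]$. Consider the last round at which $(x,a)$ is fresh and has propensity in this range. Fewer than $b$ rounds before its block had propensity in the range. So there are at most $2b$ fresh rounds per range, and
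$$\sum_{s:\ (x,a)\text{ fresh}}\frac1{\pi_s(a\mid x)}\le\frac{8b}\eta\le24tB^2.$$
It follows that the sum of $\pi_s\phi(v/(B\pi_s))$ over fresh rounds is at most $24tv^2$. It is also at most $2t|v|$. Using the first bound for $|v|\le1$ and the second otherwise,
$$\Psi^{\mathrm{fresh}}_{B\tau}(h)\le24\,\Psi^0_\tau(h),\qquad\text{where }\Psi^0_\tau(h):=t\int\phi(h/\tau)\,d\nu .$$

The functional $\Psi^0$ is deterministic, and $\Psi^0_\tau\le\Psi^{\le t}_\tau$ because $c$ is nonincreasing. For each of the $O(L)$ possible values $w$ of $W$, fix deterministic admissible nets that minimize $\sup_\pi\min_{\pi'\in T_k}\Psi^0_{w2^{-k}}(f_\pi-f_{\pi'})$ to within one. For $w=W$, this quantity is $\lessapprox2^k$ by (6) with $r=t$. Hence Lemma 6.1 applies with $r=0$ and $V=BW$.

We have invoked the lemma $B+O(L)$ times. A union bound completes the proof of Theorem 4.2. ∎

## 7 Conclusion

In stochastic contextual bandits, the whole confidence width can be computed from the realized losses. Brackets cost only logarithmic factors. Balls and multiplier averages cost $\eta^{-1/3}$ in the worst case, and this order is exact up to logarithms.

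Several questions remain. We have not optimized the logarithms, and the factor $\log K$ restricts the results to finite action sets. Hindsight bracketing numbers can be hard to compute, although any upper bound on them gives a valid width. Our lower bound uses a purpose-built logger, and we do not know whether common bandit algorithms can produce the same failure.

# Appendix

- Appendix A: proof of the master theorem (Theorem 5.2).
- Appendix B: proof of the lower bound (Theorem 4.3).
- Appendix C: regret analysis (Theorem 4.5).

## A Proof of the master theorem

The claim is trivial for $t<4$. It suffices to bound $\Sigma(\theta)$ from above, since we can also apply the argument to $-\psi_\theta$ and halve $\delta$.

**Step 1: a finite domain.** Let $O=(X,Y(1),\dots,Y(K))$ be a context with its potential losses. For each round $s$, draw $t$ independent copies $O_{s,1},\dots,O_{s,t}$, and let the learner face $O_{s,\iota_s}$ for an independent uniform index $\iota_s$. This leaves the law of the data unchanged. Let $\mathcal G_s$ be generated by all the copies and by $(\iota_{s'},A_{s'})_{s'\le s}$.

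Set $k_s=\lfloor t\log(1/q_s)\rfloor$ if $\chi_s(X_s,A_s)=1$ and $q_s\ge1/(tK)$, and set $k_s=\dagger$ otherwise. The points $\omega_s=(s,\iota_s,A_s,k_s)$ are distinct and lie in a fixed set $\mathcal D$ with $\log|\mathcal D|\lesssim L$. Define
$$f_\theta(s,i,a,k)=\psi_\theta\big((X_{s,i},a,Y_{s,i}(a)),e^{-k/t}\big),\qquad f_\theta(s,i,a,\dagger)=0.$$
The class $\mathcal V=\{f_\theta\}$ is $\mathcal G_0$-measurable, and
$$\big|f_\theta(\omega_s)-\xi_s(\theta)\mathbf 1\{q_s\ge1/(tK)\}\big|\le1/t.\tag{7}$$
For a function $g$ on $\mathcal D$, put $\Sigma^\circ(g)=\sum_s(g(\omega_s)-\mathbb E[g(\omega_s)\mid\mathcal G_{s-1}])$.

Suppose that, with probability at least $1-\delta/4$, we have $\Sigma^\circ(f_\theta)\le U(\theta)$ for all $\theta$, where $U$ is $\mathcal F_t$-measurable. We claim that the event $E$ that some $\theta$ has $\Sigma(\theta)>U(\theta)+9+\log(4/\delta)$ then has probability at most $\delta$.

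Each round has $q_s<1/(tK)$ with conditional probability at most $1/t$. The number $n_0$ of such rounds therefore satisfies $\mathbb Ee^{n_0}\le e^2$, so $n_0\le2+\log(4/\delta)$ with probability at least $1-\delta/4$. By (7), the realized sums in $\Sigma(\theta)$ and $\Sigma^\circ(f_\theta)$ differ by at most $1+n_0$.

To compare the conditional expectations, let $m_s(\theta,O)\in[-1,1]$ be the mean of $\xi_s(\theta)$ over the action when the learner faces $O$. Then $\mathbb E[\xi_s(\theta)\mid\mathcal F_{s-1}]$ is the mean of $m_s(\theta,O)$ over $O$. On the other hand, $\mathbb E[f_\theta(\omega_s)\mid\mathcal G_{s-1}]$ is within $2/t$ of $t^{-1}\sum_im_s(\theta,O_{s,i})$.

On $E$, let $\widehat\theta$ be the first violating index. It is $\mathcal F_t$-measurable, and the unused copies are independent of $\mathcal F_t$. The two sums of conditional expectations at $\widehat\theta$ thus differ by three terms: at most $2$ from the approximation above, at most $2$ from the used copies, and a conditionally centered sum of variance at most one. By Chebyshev's inequality, the difference is at most $6$ with conditional probability at least $3/4$. Hence $\frac34\Pr(E)\le\delta/2$, which proves the claim.

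It remains to bound $\Sigma^\circ(f_\theta)$. We condition on $\mathcal G_0$. Norms of functions on $\mathcal D$ are taken over $S=\{\omega_1,\dots,\omega_t\}$.

**Step 2: one event for all brackets.** Let $\Gamma=\{1,\frac12,\dots,\gamma_*\}$ with $\gamma_*\in[4/t,8/t)$. Let $\mathcal B(d)$ collect the lower endpoints of the brackets in $\mathcal B(\gamma,d')$, for $\gamma\in\Gamma$ and $d'\le d$. By Lemma 5.3, $\log|\mathcal B(d)|\lesssim dL^2$.

Let $\mathsf s_a(x)=\operatorname{sign}(x)(|x|-a)_+$. Let $\mathcal U(d)$ consist of the functions $\mathsf s_a(l)-\mathsf s_{a'}(l')$, where $a,a'\in\{0\}\cup2\Gamma$ and each of $l,l'$ is a maximum of at most $4L^2$ members of $\mathcal B(d)$. Then $\log|\mathcal U(d)|\lesssim dL^4$. Taking $a=0$ and $a'=2$ shows that $l$ itself belongs to $\mathcal U(d)$.

For $x\ge-1/2$ we have $e^{x-x^2}\le1+x$. Together with $1+y\le e^y$, this gives
$$\mathbb E\exp\big(\lambda\Sigma^\circ(g)-\lambda^2\|g\|_2^2\big)\le1\quad\text{whenever }\lambda g\ge-\tfrac12\text{ on }\mathcal D.$$
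Put $b(g)=\max(t^{-2},-\min_{\mathcal D}g)$ and $\lambda_i=2^{-i}/b(g)$ for $i\ge1$. By a union bound, with probability at least $1-\delta/4$,
$$\Sigma^\circ(g)\le\lambda_i\|g\|_2^2+(CdL^4+i)/\lambda_i$$
for all $d\ge1$, $g\in\mathcal U(d)$ and $i\ge1$. Choose the first $i$ with $\lambda_i\|g\|_2\le L^2\sqrt d$. Since $\|g\|_2\le2\sqrt t$, we have $i\lesssim L$, and therefore
$$\Sigma^\circ(g)\lesssim L^2\sqrt d\,\|g\|_2+b(g)\,dL^4\qquad\text{for all }d\ge1,\ g\in\mathcal U(d).\tag{8}$$
We work on this event and fix $f=f_\theta$.

**Step 3: part (a).** We may assume $\sigma\in[t^{-1/2},2\sqrt t]$. Moving $\sigma$ to the nearest endpoint keeps it admissible and at most doubles the claimed bound.

Let $\epsilon\ge t^{-1/2}$ and $d=\lceil H(\epsilon)\rceil$. A bracket of Euclidean width $\epsilon$ is wider than $\gamma/2$ in at most $4\epsilon^2/\gamma^2$ coordinates. By (7), zeroing some coordinates and widening by $2/t\le\gamma/2$ turns brackets for $\Xi$ into brackets for $\mathcal V|_S$. So $S$ is $(\gamma,d,4\epsilon^2/\gamma^2)$-simple for every $\gamma\in\Gamma$.

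Let $l^\epsilon$ be the maximum over $\gamma\in\Gamma$ of the lower endpoints that Lemma 5.3 provides for $(S,f)$. Then $l^\epsilon\le f$ on $\mathcal D$, and $f-l^\epsilon>2\gamma$ at no more than $CL\epsilon^2/\gamma^2$ points of $S$. Grouping the points by the dyadic size of $f-l^\epsilon$,
$$\|f-l^\epsilon\|_2^2\le4t\gamma_*^2+\sum_{\gamma\in\Gamma}(4\gamma)^2\,\frac{CL\epsilon^2}{\gamma^2}\lesssim L^2\epsilon^2.$$

Let $\epsilon_j=2^{-j}\sigma$ for $0\le j\le J$, where $\epsilon_J\in[t^{-1/2},2t^{-1/2})$. Put $d_j=\lceil H(\epsilon_j)\rceil$ and $g_j=\max_{i\le j}l^{\epsilon_i}$. Covering $[-1,1]^t$ by cubes of side $1/t$ shows that $d_j\le2+t\log(2t)$. We split $f$ into three parts.

- The base $g_0\in\mathcal U(d_0)$ has $b(g_0)\le1$ and $\|g_0\|_2\lesssim L\sigma$.
- Each increment $g_j-g_{j-1}\in\mathcal U(d_j)$ is nonnegative, so its value of $b$ is $t^{-2}$. Its norm is $\lesssim L\epsilon_j$.
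- The remainder is nonnegative on $\mathcal D$, so $\Sigma^\circ(f-g_J)\le\|f-g_J\|_1\lesssim L$.

Apply (8) to the first two parts. Since $t^{-2}\sum_jd_j\lesssim1$,
$$\Sigma^\circ(f)\lesssim L^3\sum_{j=0}^J\epsilon_j\sqrt{d_j}+L^4d_0\lesssim L^4\Big(\int_0^\sigma\sqrt{H(\epsilon)}\,d\epsilon+H(\sigma)\Big).$$

**Step 4: part (b).** Fix $\gamma\in\Gamma$. By Sudakov's inequality, $\exp(CW_\Xi/\gamma)$ Euclidean balls of radius $\sqrt{W_\Xi\gamma}$ cover $\Xi$. Within a ball, round each coordinate of the offset from the center toward zero, to a multiple of $\gamma/4$. The resulting integer vector has $\ell_1$ norm at most its squared $\ell_2$ norm, which is at most $16W_\Xi/\gamma$. There are at most $(2t+1)^{16W_\Xi/\gamma}$ such vectors. By (7), $S$ is therefore $(\gamma,\lceil CLW_\Xi/\gamma\rceil,0)$-simple.

Write $\gamma_j=2^{-j}\in\Gamma$. Lemma 5.3 and running maxima give functions $l_0\le l_1\le\dots\le f$ on $\mathcal D$, with $f-l_j\le2\gamma_j$ on $S$. Put $g_j=\mathsf s_{2\gamma_j}(l_j)$, so that $g_0=0$.

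On $\mathcal D$, we have $g_j-g_{j-1}\ge-6\gamma_j$ and $f-g_j\ge-2\gamma_j$. On $S$, we have $|g_j|\le|f|$ and $|f-g_j|\le4\gamma_j$, and hence
$$\|g_j-g_{j-1}\|_2^2\le24\gamma_j\|f\|_1.$$
By (8) with $d=\lceil CLW_\Xi/\gamma_j\rceil$, each of the $O(L)$ increments contributes $\lessapprox\sqrt{\|f\|_1W_\Xi}+W_\Xi$. The last remainder contributes at most $6t\gamma_*\le48$. Finally, $\|f\|_1\le\|\xi_{1:t}(\theta)\|_1+1$ by (7).

Both bounds are $\mathcal F_t$-measurable, so Step 1 completes the proof. ∎

## B Proof of the lower bound

**Construction.** The actions are $0$ and $1$, and $Y=-A$. Consider the tree whose nodes are the words of length $0,\dots,B-1$ over the alphabet $\{\pm1\}^{B^2}$. It has at most $2^{B^3}=2^{1/\eta}$ nodes.

A context has independent components: a uniform index $I\in\{1,\dots,B^2\}$, a fair sign $\varepsilon$, and a Bernoulli$(\eta)$ variable $\zeta_v$ for each node $v$. Let $E_v$ be the event that $\zeta_v=1$ and $\zeta_{v'}=0$ for every proper prefix $v'$ of $v$. These events are disjoint along each branch.

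The class $\Pi$ consists of the uniform policy $\pi_\circ$ and the policies
$$\lambda_v(1\mid x)=\tfrac12-(\tfrac12-\eta)\mathbf 1_{E_v},\qquad\pi_\theta(1\mid x)=\tfrac12+\tfrac\varepsilon4\sum_{j=1}^B\theta^j_I\,\mathbf 1_{E_{\theta^{<j}}}.$$
Here $v$ is a node, $\theta=(\theta^1,\dots,\theta^B)$ is a word of length $B$, and $\theta^{<j}$ is its prefix of length $j-1$. Every $\pi_\theta$ has the same risk as $\pi_\circ$, by the symmetry of $\varepsilon$.

The logger uses $B$ blocks of equal length and builds a word $\widehat\theta$. In block $j$ it plays $\lambda_{\widehat\theta^{<j}}$. Write $E_j=E_{\widehat\theta^{<j}}$ and $w_s=A_s/q_s$. At the end of the block it sets $\widehat\theta^j_i=\operatorname{sign}(U_{ji})$, with $\operatorname{sign}(0)=1$, where
$$U_{ji}=\sum_{s\in\text{block }j}\mathbf 1\{X_s\in E_j,\ I_s=i\}\,\varepsilon_sw_s.$$

**Removing the adaptivity.** Generate the actions from independent uniform variables. The first $k$ letters of $\widehat\theta$ depend only on these uniforms, on $(I_s,\varepsilon_s)_{s\le t}$, and on the variables $\zeta_v(X_s)$ with $|v|<k$.

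Relabel the nodes of length $k$ by multiplying them coordinatewise by those $k$ letters. Each level is permuted by a rule that depends only on lower levels and on the auxiliary variables. The relabeled $\zeta$ variables are therefore still iid and independent of the auxiliary variables.

After relabeling, the logger's branch is fixed and the rounds are independent. We have $\Pr(X_s\in E_j)=\eta(1-\eta)^{j-1}\in[\eta/2,\eta]$ and $\mathbb Ew_s^2\le3$. The variables at off-branch nodes are independent of the weights $w_s$.

**The deviation is large.** Let $\widehat\pi=\pi_{\widehat\theta}$, and define $U'_{ji}$ like $U_{ji}$ but summing over the rounds outside block $j$. Then
$$4t\big(M_t(\pi_\circ)-M_t(\widehat\pi)\big)\ge\sum_{j,i}|U_{ji}|-\sum_{j,i}|U'_{ji}|.$$

The variable $\eta U_{ji}$ is a sum of independent symmetric $\{0,\pm1\}$-valued variables. Its variance $\mu$ is at least $t\eta^3/2\ge1$, and its fourth moment is at most $\mu+3\mu^2\le4\mu^2$. Hölder's inequality gives $\mathbb E|\eta U_{ji}|\ge\sqrt\mu/2$. Also $\mathbb E(U'_{ji})^2\le2t\eta/B^2$. Summing over the $1/\eta$ pairs $(j,i)$,
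$$\mathbb E\sum|U_{ji}|\ge\sqrt{\frac t{8\eta}},\qquad\mathbb E\sum|U'_{ji}|\le\frac1B\sqrt{\frac{2t}\eta}.$$

Deleting a round $s$ of block $j$ changes $\sum|U_{ji}|$ by at most $w_s\mathbf 1\{X_s\in E_j\}$, whose second moment is at most one. By the Efron–Stein inequality, $\operatorname{Var}\sum|U_{ji}|\le t$. Moreover, $\mathbb EM_t(\pi_\circ)^2\lesssim1/t$. By Chebyshev's and Markov's inequalities, with probability $1-O(1/B)$, both $M_t(\pi_\circ)-M_t(\widehat\pi)$ and $-M_t(\widehat\pi)$ are $\gtrsim1/\sqrt{\eta t}$.

**The realized complexity is small.** Consider a sum of independent variables in $[0,\eta^{-2}]$ with mean at most $\mu$, where $\mu\ge t\eta$. By Chernoff's bound, it exceeds $4\mu$ with probability at most $e^{-2\mu\eta^2}\le e^{-2/\eta}$. A union bound over the nodes gives, with probability $1-O(1/B)$,
$$\sum_sw_s^2\le12t,\qquad\sum_sw_s^2\mathbf 1\{X_s\in E_j\}\le\frac{12t}B,\qquad\sum_sw_s^2\zeta_v(X_s)\le12t\eta\tag{9}$$
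for every $j$ and every off-branch node $v$.

Up to a common translation and a sign, the loss vector of $\pi$ is $\big((\pi(1\mid X_s)-\frac12)w_s\big)_{s\le t}$. For $\pi_\theta$, let $k$ be the first index with $\theta^k\ne\widehat\theta^k$, or $k=B$ if there is none. Split the sum defining $\pi_\theta$ at $j=k$. By (9), the three parts satisfy:

| Part | Number of possible vectors | Realized norm |
|---|---|---|
| $j<k$ | at most $B$ | $O(1)$ |
| $j=k$ | at most $B2^{B^2}$ | $O(B^{-1/2})$ |
| $j>k$ | at most $2^{B^3}$ | $O(\sqrt{B\eta})=O(B^{-1})$ |

Add the vectors of the $B$ on-branch policies $\lambda_v$ to the second set, those of the other $\lambda_v$ to the third, and zero to all three. The radii and log-cardinalities keep their order. Up to the translation and sign, $\widehat{\mathcal L}_t$ lies in the Minkowski sum of the three sets.

Covers of the summands combine into a cover of the sum. The covering integral of a finite set is at most its radius times the square root of its log-cardinality. Hence
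$$\widehat J_t\lesssim\sqrt{\log B}+B^{-1/2}\cdot B+B^{-1}\cdot B^{3/2}\lesssim\sqrt B.$$

By Dudley's inequality, $\widehat G_t\lesssim\sqrt{B/t}$. Every importance ratio is at most $\max(2,w_s)$, so (9) gives $\sup_\pi\widehat\sigma_t(\pi)\lesssim1$. Finally, $1/(\eta t)\le t^{-1/2}$. Since $\eta^{-1/3}\sqrt{B/t}=1/\sqrt{\eta t}$, the theorem follows. ∎

## C Regret analysis

We follow the pessimism and clipping-bias argument of Girard et al. Let $e_t=R(\pi_t)-R(\pi^\star)$ and $F_t=\sum_{s\le t}e_s$. Let $\bar\sigma_t^2$ be the average over $s\le t$ of $\mathbb E_X\chi^2(\pi^\star\|\pi_s)$. Condition 4.4 gives $\bar\sigma_t^2\le\kappa F_t/t$.

With probability at least $1-\delta$, for every $t$, Theorem 4.1 holds at level $\delta_t$ and
$$\widehat\sigma_t^2(\pi^\star)\le2\bar\sigma_t^2+\alpha_t^2\log(1/\delta_t)/t.\tag{10}$$
Inequality (10) follows from $e^x\le1+2x$ on $[0,1]$, applied to the squared centered clipped ratios divided by $\alpha_t^2$.

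Losses are nonpositive, so $R_{t,\alpha_t}(\pi)\ge R(\pi)-t^{-1}\sum_{s\le t}R(\pi_s)$ for every $\pi$. For $\pi^\star$, the gap in this inequality is at most $\bar\sigma_t^2/(\alpha_t-1)$, because $(w-\alpha)_+\le(w-1)^2/(\alpha-1)$. The selection rule then gives, for every positive $\sigma\ge\widehat\sigma_t(\pi^\star)$,
$$e_{t+1}\le2\widehat\Phi_t(\sigma)+\frac{\bar\sigma_t^2}{\alpha_t-1}+\frac1t.\tag{11}$$

Fix $T,D,p$ as in the theorem, and let $r_t=(D/t)^{1/(2+p)}\ge t^{-1/2}$. If $r_t\ge1$, then $e_{t+1}\le r_t^2$ trivially. Otherwise take $\sigma=\max(\widehat\sigma_t(\pi^\star),r_t)\le\alpha_t$.

On $[1/T,\alpha_t]$ we have $\widehat H_t(\epsilon)\le\alpha_t^2D\epsilon^{-p}$. Below $1/T$, the bound $\widehat H_t(\epsilon)\le1+t\log(3\alpha_t/\epsilon)$ shows that the integral contributes $\lessapprox1/T\le r_t^2$ to $\widehat\Phi_t$. Using $r_t\le\sigma$ and (10),
$$\widehat\Phi_t(\sigma)\lessapprox r_t^{1+p/2}\sigma^{1-p/2}+r_t^2\lessapprox r_t\bar\sigma_t+r_t^2.$$
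Substituting in (11) and applying the AM–GM inequality, we obtain in both cases
$$F_{t+1}\le\Big(1+\frac{2\kappa}{t\log^2(et)}\Big)F_t+CL^Cr_t^2.$$
Since $\sum_{t\ge1}1/(t\log^2(et))\le2$ and $F_1\le1$,
$$F_T\lessapprox e^{4\kappa}\sum_{t\le T}r_t^2\lessapprox e^{4\kappa}D^{\frac2{2+p}}T^{\frac p{2+p}}.\qquad∎$$
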